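\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\newcommand{\LD}{L_{\mathcal D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast Graph Neural Tangent Kernel via One Block Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graph neural tangent kernel (GNTK) replaces the training of a wide graph neural network by kernel regression. Jiang, Man, Song, Yu and Zhuo showed that a sketched GNTK of $n$ graphs with $N$ nodes can be built in time $o(n^2N^3)$. We prove their main running time theorem, in full generality, from a single estimate: the cost of multiplying by one block-diagonal matrix.

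They also state a generalization theorem for the sketched kernel. We cannot reprove it, because it is false as stated. We give an instance that meets all its hypotheses and has loss at least $1/2-o(1)$. We then give a short proof of a corrected theorem. The first aggregation can be done exactly within the same time bound, which restores the guarantee of the exact GNTK. If it is sketched to dimension $b$, the loss bound gains a term proportional to $N/\sqrt b$, and this term is necessary.
\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are a standard way to learn from molecules, social networks and other relational data. Du et al.~\cite{dhs19} derived the kernel of an infinitely wide GNN, the GNTK, so that training becomes a linear solve. The expensive step is then to fill in the kernel matrix, which requires an aggregation over two neighborhoods for every pair of nodes in the data set.

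Jiang, Man, Song, Yu and Zhuo~\cite{jms22} speed up this step by inserting sketching matrices into each aggregation. Their main theorem \cite[Theorem 5.3]{jms22} bounds the resulting running time. A companion result \cite[Theorem 5.10]{jms22} asserts that the sketched kernel of a one-level network still generalizes. Their analysis passes through a Kronecker identity, a schedule of two-sided matrix products, a fourfold application of Khintchine's inequality, and a spectral comparison of Gram matrices in each degree. We ask:
\begin{center}
\emph{How much of this is needed for a GNTK that is fast and generalizes?}
\end{center}

Our answer has two steps. 1) We treat the data set as one graph. An aggregation is then one left multiplication performed twice, so there is only one cost to estimate. The original running time proof is already elementary, and the gain here is in its organization. 2) We write the labels as a linear function of an explicit feature vector. The generalization analysis then needs one norm bound and one variance computation, and no matrix inequalities.

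The results are as follows.
\begin{itemize}
\item We prove the running time theorem of~\cite{jms22} at full strength, including its appendix version with unequal graph and sketch sizes (Theorem~\ref{thm:time}).
\item We show that \cite[Theorem 5.10]{jms22} is false (Theorem~\ref{thm:false}).
\item We prove a corrected generalization theorem (Theorem~\ref{thm:gen}). It uses neither the spectral assumption nor the sketch size assumption of~\cite{jms22}. Its conclusion is weaker than the one claimed there, as it has to be.
\end{itemize}

\section{Related work}

\paragraph{Sketching.}
The closest work is~\cite{jms22}. The sketched recursion, and the idea of ordering the products so that each has a short side, are theirs. Our variance computation is the classical one for the sketch of Alon, Matias and Szegedy~\cite{ams99}. Niu, Anitescu and Chen~\cite{nac23} use a different low-rank approximation for Gaussian process kernels of GNNs.

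\paragraph{Graph neural network (GNN).}
Aggregation is written as a matrix product in~\cite{jms22,seg21,wfl24}. Stacking graphs into a block-diagonal matrix is the usual batching device in GNN software~\cite{fl19}. Aggregating the features before forming a kernel appears in~\cite{wwhl25}.

\paragraph{Neural tangent kernel (NTK).}
The NTK is due to~\cite{jgh18}. For the exact GNTK, Part~1 of Theorem~\ref{thm:gen} is the bound of Du et al.~\cite{dhs19}, who adapt the method of~\cite{adh19} and bound $y^\top K^{-1}y$ degree by degree. We instead exhibit one weight vector of small norm. This device is standard in kernel learning~\cite{sss11,gkkt17}. Like~\cite{dhs19,jms22}, we take the Rademacher bound for linear predictors as given.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-ones vector. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbol $\circ$ is the entrywise product, $\dagger$ is the pseudoinverse, and $\lesssim$ hides an absolute constant. The functions $\phi(z)=\max\{z,0\}$ and $\dot\phi(z)=1[z\ge0]$ act entrywise. Theorem numbers in~\cite{jms22} refer to the arXiv version.

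\section{Preliminaries}

The input consists of undirected graphs $G_1,\dots,G_n$, where $G_i$ has a node set $V_i$ of size $N_i$. Each graph comes with a feature matrix $H_i\in\R^{d\times N_i}$ and a diagonal matrix $C_i$ of scaling factors $c_u$. A node belongs to its own neighborhood, so the adjacency matrix $A_i$ has ones on the diagonal. The network has $L\ge1$ levels, each with one \textsc{Aggregate} operation and $R\ge1$ fully-connected ReLU layers.

\paragraph{Fast matrix multiplication.}
Let $\Tmat(a,b,c)$ be the cost of an $a\times b$ by $b\times c$ product. As in~\cite{jms22}, we use that permuting the arguments changes $\Tmat$ by at most a constant factor~\cite{bcs97}, and we count a scalar operation, including a square root or an arcsine, as one step.

\paragraph{AMS matrices.}
An AMS matrix with $b$ rows has independent rows $\sigma^\top/\sqrt b$, where the entries of $\sigma$ are four-wise independent uniform signs. Fully independent signs are a special case.

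\section{Graph Neural Tangent Kernel Revisited}\label{sec:gntk}

Let $V$ be the disjoint union of the $V_i$. Put $H=[H_1,\dots,H_n]$ and $M=\mathrm{diag}(M_1,\dots,M_n)$, where $M_i=C_iA_i$ for the exact kernel. The recursion maintains two $V\times V$ matrices, starting from $\Sigma=K=H^\top H$.

\paragraph{\textsc{Aggregate} operation.}
Each level first replaces $\Sigma$ by $M\Sigma M^\top$ and $K$ by $MKM^\top$.

\paragraph{\textsc{Combine} operation.}
It then repeats the following update $R$ times, where $g\sim\mathcal N(0,\Sigma)$ for the current $\Sigma$ and $c_\phi=2$:
\[
\Sigma'=c_\phi\,\E[\phi(g)\phi(g)^\top],\qquad
K'=K\circ c_\phi\,\E[\dot\phi(g)\dot\phi(g)^\top]+\Sigma'.
\]

\paragraph{\textsc{ReadOut} operation.}
The kernel value of $(G_i,G_j)$ is the sum of the entries in block $(i,j)$ of the final $K$. With jumping knowledge, these sums are added over levels $0,\dots,L$.

\medskip
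Read block by block, this is the recursion of~\cite{dhs19,jms22}. For any $M$, both matrices stay symmetric and $\Sigma$ stays positive semidefinite, so $g$ is well defined. The expectations have a classical closed form.

\begin{fact}[\cite{cs09}]\label{fac:arc}
Let $k_0(s)=\frac12+\frac1\pi\arcsin s$ and $k_1(s)=s\,k_0(s)+\frac1\pi\sqrt{1-s^2}$. If $\theta=\sqrt{\Sigma_{uu}\Sigma_{vv}}>0$ and $s=\Sigma_{uv}/\theta$, then
\[
2\,\E[\dot\phi(g_u)\dot\phi(g_v)]=k_0(s),\qquad 2\,\E[\phi(g_u)\phi(g_v)]=\theta\,k_1(s).
\]
\end{fact}
If $\theta=0$, the second quantity is $0$, and the first is $1$ or $2$ according as one or both variances vanish.

\section{Approximate GNTK via one block recursion}

Given sketches $S_i\in\R^{b_i\times N_i}$ with $b_i\le N_i$, the approximate GNTK $\wt K\in\R^{n\times n}$ is the output of the same recursion with
\[
M_i=C_iA_iS_i^\top S_i .
\]
Indeed, block $(i,j)$ of $MXM^\top$ is then $C_iA_iS_i^\top S_i\,X_{ij}\,S_j^\top S_jA_jC_j$, which is the definition in \cite[Eq.~(4)]{jms22}.

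\subsection{Running time analysis}

\begin{theorem}[Main theorem, running time]\label{thm:time}
For arbitrary sketches $S_i$, with or without jumping knowledge, $\wt K$ can be computed in time
\[
\sum_{i,j}\Tmat(N_i,d,N_j)+O(L)\sum_{i,j}\Tmat(N_i,N_j,b_i)+O(LR)\Big(\sum_iN_i\Big)^2 .
\]
If all $N_i\le N$ and all $b_i\le b$, this is
\[
O(n^2)\cdot\big(\Tmat(N,N,d)+L\,\Tmat(N,N,b)+LR\,N^2\big).
\]
\end{theorem}

\begin{proof}
The first term pays for $H^\top H$. For any $X$, block $(i,j)$ of $MX$ is $C_i(A_iS_i^\top)(S_iX_{ij})$. Form $A_iS_i^\top$ once for each $i$. Then, apart from scaling rows, computing $MX$ costs $O(\sum_{i,j}\Tmat(N_i,N_j,b_i))$. For symmetric $X$ we have $MXM^\top=M(MX)^\top$, so the whole recursion makes $4L$ such multiplications. This is the second term. Everything else is $O(LR)$ passes over a $V\times V$ matrix, at constant cost per entry by Fact~\ref{fac:arc}.
\end{proof}

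For constant $L,R$ and $b,d=o(N)$, the bound is $o(n^2N^3)$ even with schoolbook multiplication.

\begin{remark}[The first level needs no sketch]\label{rem:free}
The exact first aggregation returns $Z^\top Z$ for both matrices, where $Z=[H_1A_1C_1,\dots,H_nA_nC_n]$. Computing $Z$ costs $O(\sum_i\Tmat(N_i,d,N_i))$. So the first level can be left exact, and levels $2,\dots,L$ sketched, at a constant-factor change in the bound of Theorem~\ref{thm:time}.
\end{remark}

\subsection{Error analysis}

We work with the same one-level network as~\cite{jms22}.

\begin{definition}[One-level approximate GNTK]\label{def:one}
Let $L=R=1$, without jumping knowledge. For a graph with feature matrix $H$, adjacency matrix $A$ and sketch $S$, and for a node $u$, put
\[
z_u=HAe_u,\qquad \wt z_u=HS^\top SAe_u,\qquad c_u=1/\|\wt z_u\|,\qquad
\ov h_u=z_u/\|z_u\|,\qquad \wt h_u=c_u\wt z_u ,
\]
with $c_u=0$ if $\wt z_u=0$. Given training data $(G_i,y_i)_{i\in[n]}$ and $\lambda\ge0$, the predictor is
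\[
f_\lambda(G)=\big(\wt K(G,G_1),\dots,\wt K(G,G_n)\big)\,(\wt K+\lambda I)^\dagger\,(y_1,\dots,y_n)^\top .
\]
Fix a loss $\ell:\R^2\to[0,1]$ that is $1$-Lipschitz in its first argument and has $\ell(y,y)=0$. The population loss is $\LD(f)=\E[\ell(f(G),y)]$, over a fresh example and its sketch.
\end{definition}

The GNTK predictor of~\cite{dhs19,jms22} is $f_0$.

\begin{assumption}[Labels]\label{ass:labels}
The graphs are i.i.d., have at most $N$ nodes, and have $z_u\ne0$ for all $u$. With $I_T=\{1,2,4,6,\dots,2T\}$, the label of a graph is
\[
y=\sum_u p(\ov h_u),\qquad p(x)=\sum_{t\in I_T}\alpha_t\ip{\beta_t}{x}^t .
\]
We write $B=\sum_{t\in I_T}t\,|\alpha_t|\,\|\beta_t\|^t$.
\end{assumption}

Our $\ov h_u$ is normalized as in~\cite{dhs19}. In~\cite{jms22} it is $c_uz_u$, which makes the labels depend on the sketch. The two conventions agree when $\wt z_u=z_u$.

The claim of \cite[Theorem 5.10]{jms22} is that $\LD(f_0)=O(n^{-c})$ for a constant $c\in(0,1)$. Its hypotheses are nonnegative features, labels as above, two further assumptions recalled in Appendix~\ref{app:false}, and
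\begin{equation}\label{eq:B0}
N=o(\sqrt n),\qquad 4\alpha_1\|\beta_1\|+\sum_{l=1}^T4\sqrt\pi\,(2l-1)\,\alpha_{2l}\|\beta_{2l}\|=o(n).
\end{equation}

\begin{theorem}[Counterexample]\label{thm:false}
Let $N=2\lceil n^{1/4}\rceil$ and $\log^7N\le b\le N$. Use AMS sketches with $b$ rows and fully independent signs, and the loss $\ell(a,y)=\min\{1,|a-y|\}$. There is a distribution with $d=2$ and $B=1$ such that, under either convention for $\ov h_u$, the following hold.
\begin{enumerate}
\item With probability $1-o(1)$, all hypotheses of \cite[Theorem 5.10]{jms22} hold and $\wt K$ is invertible.
\item Every predictor $f$ that sees the test graph $G$ only through the values $\wt K(G,G_i)$ has $\LD(f)\ge1/2-o(1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:false}. One invalid step in~\cite{jms22} occurs in the proof of their Lemma~5.8, which infers $(1-\eta)Q\preceq P$ from $\|P-Q\|\le\eta\|Q\|$. The matrices $Q=\mathrm{diag}(1,\eta)$ and $P=\mathrm{diag}(1,0)$ show that this does not follow.

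For the corrected theorem we use one textbook result, the fixed-radius form of the tool quoted in~\cite{dhs19,jms22}.

\begin{theorem}[\cite{bm02}; see {\cite[Theorem 26.12]{sb14}}]\label{thm:rad}
Let $(\Psi_i,y_i)_{i\in[n]}$ be i.i.d.\ copies of $(\Psi,y)$, where $\Psi$ lies in a separable Hilbert space and $\|\Psi\|\le\kappa$. Fix $W\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $v$ with $\|v\|\le W$ satisfies
\[
\E\,\ell(\ip v\Psi,y)\le\frac1n\sum_{i}\ell(\ip v{\Psi_i},y_i)+\frac{2W\kappa}{\sqrt n}+\sqrt{\frac{2\log(2/\delta)}{n}} .
\]
\end{theorem}

We also need two lemmas, proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Feature vector]\label{lem:feat}
There are a map $\Psi$ from sketched graphs to a separable Hilbert space and a fixed vector $w$ such that
\[
\wt K(G,G')=\ip{\Psi(G)}{\Psi(G')},\quad \|\Psi(G)\|\le\sqrt2\,N,\quad
\ip w{\Psi(G)}=\sum_up(\wt h_u),\quad \|w\|\le\sqrt\pi\,B .
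\]
\end{lemma}

\begin{lemma}[Sketching error]\label{lem:err}
Let $S$ be an AMS matrix with $b$ rows, independent of $G$. Put $\xi=y-\sum_up(\wt h_u)$ and $\rho^2=\E_G\max_u\|H\|_F^2\|Ae_u\|^2/\|z_u\|^2$. Then $|\xi|\le2BN$ and $\E\xi^2\le8\rho^2B^2N^2/b$.
\end{lemma}

\begin{theorem}[Corrected generalization theorem]\label{thm:gen}
Under Assumption~\ref{ass:labels}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item If the first aggregation is exact, as in Remark~\ref{rem:free}, then
\[
\LD(f_0)\le\frac{6BN}{\sqrt n}+\sqrt{\frac{2\log(2/\delta)}n}.
\]
In particular, for constant $\delta$ and $c\in(0,1/2]$, the loss is $O(n^{-c})$ whenever $BN=O(n^{1/2-c})$.
\item If each graph has an independent AMS sketch with $b$ rows, then for $\lambda=N^2$,
\[
\LD(f_\lambda)\lesssim\frac{\rho BN}{\sqrt b}+(1+BN)\sqrt{\frac{\log(2/\delta)}n}.
\]
\end{enumerate}
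\end{theorem}

\begin{proof}
Write $\Psi_i=\Psi(G_i)$. We have $f_\lambda=\ip{\hat w}{\Psi}$, where $\hat w$ is the least-norm minimizer of
\[
F(v)=\sum_i(\ip v{\Psi_i}-y_i)^2+\lambda\|v\|^2 .
\]

\emph{Part 1.} Here $\wt h_u=\ov h_u$, so $w$ fits every label. Hence $\hat w$ has zero training loss and $\|\hat w\|\le\|w\|$. Apply Theorem~\ref{thm:rad} with $W=\sqrt\pi B$ and $\kappa=\sqrt2N$.

\emph{Part 2.} We may assume $B>0$ and $\rho<\infty$. By Lemma~\ref{lem:err}, the variables $X_i=\xi_i^2/(2BN)^2$ are i.i.d.\ in $[0,1]$, with mean at most $2\rho^2/b$. Since $e^x\le1+2x$ on $[0,1]$, we get $\E e^{\sum_i X_i}\le e^{4n\rho^2/b}$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
F(\hat w)\le F(w)=\sum_i\xi_i^2+N^2\|w\|^2\le D^2:=B^2N^2\big(16n\rho^2/b+4\log(2/\delta)+\pi\big).
\]
On this event $\|\hat w\|\le D/N$. The training loss is at most $D/\sqrt n$, by Cauchy--Schwarz and $\ell(a,y)\le|a-y|$. Theorem~\ref{thm:rad}, with the deterministic radius $W=D/N$ and failure probability $\delta/2$, now gives
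\[
\LD(f_\lambda)\le(1+2\sqrt2)\,D/\sqrt n+\sqrt{2\log(4/\delta)/n}.\qedhere
\]
\end{proof}

The differences from the claim of~\cite{jms22} are needed. The exponent $t$ in $B$, which is present in~\cite{dhs19}, is missing from~\eqref{eq:B0}. Replacing $(\alpha_{2l},\beta_{2l})$ by $(r^{-2l}\alpha_{2l},r\beta_{2l})$ leaves the labels unchanged, but sends the corresponding term of~\eqref{eq:B0} to zero as $r\to\infty$. Remark~\ref{rem:tight} shows that neither $BN/\sqrt n$ nor $BN/\sqrt b$ can be removed.

\section{Conclusion}

On the disjoint union of the input graphs, the running time of the sketched GNTK follows from one matrix multiplication estimate. The generalization guarantee of~\cite{jms22} fails as stated. For the one-level network that it concerns, however, sketching is unnecessary: the exact kernel meets the same time bound and generalizes at rate $BN/\sqrt n$. Sketching can help the time bound only when $L\ge2$. We make no generalization claim in that case, and neither does the theorem of~\cite{jms22}.

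\appendix
\section*{Appendix}

Appendix~\ref{app:lemmas} proves the two lemmas behind Theorem~\ref{thm:gen}. Appendix~\ref{app:false} gives the counterexample and the lower bounds. Theorem~\ref{thm:time} depends on neither.

\section{Generalization bound of approximate GNTK}\label{app:lemmas}

\subsection{The feature vector}

\begin{proof}[Proof of Lemma~\ref{lem:feat}]
After aggregation, $\Sigma_{uv}=K_{uv}=\ip{\wt h_u}{\wt h_v}$. Nodes with $\wt h_u=0$ contribute nothing to the kernel, and $p(0)=0$, so we drop them. The remaining $\wt h_u$ are unit vectors, and Fact~\ref{fac:arc} gives\footnote{We work from the recursion itself. The resulting formula differs from the closed form displayed in \cite[Lemma 5.7]{jms22}.}
\[
\wt K(G,G')=\sum_{u\in G,\,v\in G'}k(\ip{\wt h_u}{\wt h_v}),\qquad k(s)=s\,k_0(s)+k_1(s).
\]
On $[-1,1]$ we have
\[
k_0(s)=\frac12+\frac1\pi\sum_{m\ge0}\binom{2m}{m}\frac{s^{2m+1}}{4^m(2m+1)},\qquad k_1(s)=\frac1\pi+\int_0^sk_0 .
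\]
Hence $k(s)=\sum_{t\ge0}q_ts^t$ with all $q_t\ge0$ and $\sum_tq_t=k(1)=2$. Since $\binom{2m}m\ge4^m/(2m+1)$, the term $s\,k_0(s)$ alone gives $q_t\ge1/(\pi t^2)$ for $t=1$ and for every even $t\ge2$.

In the Hilbert space $\bigoplus_{t\ge0}(\R^d)^{\otimes t}$, define
\[
\Psi(G)=\sum_u\bigoplus_{t\ge0}\sqrt{q_t}\;\wt h_u^{\otimes t},\qquad
w=\bigoplus_{t\in I_T}\frac{\alpha_t}{\sqrt{q_t}}\,\beta_t^{\otimes t}.
\]
Both identities in the lemma follow from $\ip{x^{\otimes t}}{x'^{\otimes t}}=\ip x{x'}^t$. Each node contributes a vector of norm $\sqrt2$ to $\Psi(G)$. Finally, $\|w\|\le\sum_{t\in I_T}|\alpha_t|\|\beta_t\|^t/\sqrt{q_t}\le\sqrt\pi B$.
\end{proof}

\subsection{The sketching error}

\begin{proof}[Proof of Lemma~\ref{lem:err}]
For a vector $\sigma$ of four-wise independent signs and fixed vectors $x,a$,
\begin{equation}\label{eq:ams}
\ip\sigma x\ip\sigma a-\ip xa=\sum_{k<l}\sigma_k\sigma_l\,(x_ka_l+x_la_k).
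\end{equation}
The products $\sigma_k\sigma_l$ are centered and orthonormal, so~\eqref{eq:ams} has mean zero and variance at most $2\|x\|^2\|a\|^2$. Take $a=Ae_u$, average over the $b$ rows of $S$, and sum over the rows $x$ of $H$. This gives
\[
\E_S\|\wt z_u-z_u\|^2\le\tfrac2b\,\|H\|_F^2\,\|Ae_u\|^2 .
\]
The vector $\wt z_u/\|z_u\|$ is within $\|\wt z_u-z_u\|/\|z_u\|$ of both $\ov h_u$ and $\wt h_u$. Therefore
\[
\|\wt h_u-\ov h_u\|\le2\,\|\wt z_u-z_u\|/\|z_u\| .
\]
On the unit ball $\|\nabla p\|\le B$, so $|\xi|\le B\sum_u\|\wt h_u-\ov h_u\|\le2BN$. By Cauchy--Schwarz,
\[
\E\xi^2\le B^2N\,\E\sum_u\|\wt h_u-\ov h_u\|^2\le8\rho^2B^2N^2/b.\qedhere
\]
\end{proof}

\section{Counterexample and lower bounds}\label{app:false}

Besides the form of the labels, \cite[Assumption 5.5]{jms22} requires two conditions for some $\gamma\ge1$. We state them for a common sketch size $b$.
\begin{itemize}
\item[(a)] For each $t\in I_T$, the matrix $\Gamma^{(t)}$ with entries $\Gamma^{(t)}_{ij}=\sum_{u\in V_i,v\in V_j}\ip{\ov h_u}{\ov h_v}^t$ satisfies $\|\Gamma^{(t)}\|_F\le\gamma\|\Gamma^{(t)}\|$.
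\item[(b)] For all $i,j\in[n]$,
\[
\|A_iC_i\one\|\,\|A_jC_j\one\|\,\|H_j^\top H_i\|_F\lesssim\frac{\sqrt b}{\gamma T\log^3N}\,\ip{H_iA_iC_i\one}{H_jA_jC_j\one}.
\]
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
\textbf{The instance.} Fix $\chi\in\{\pm1\}^N$ with $\ip\chi\one=0$. Draw $m$ uniformly from $[1,2]$ and, independently, a uniform sign $\tau$. The graph is complete on $N$ nodes, and node $u$ has the nonnegative feature vector $(1,\,m+\tau\chi_u)$. Take $T=1$, $\alpha_1=1$, $\beta_1=e_2$ and $\alpha_2=0$, so that $p(x)=x_2$.

When $S\one\ne0$, put $\nu=\|S\one\|^2/N$ and $\varepsilon=\ip{S\chi}{S\one}/\|S\one\|^2$. Every node then has
\[
z_u=N\,(1,m),\qquad \wt z_u=N\nu\,(1,s),\qquad\text{where } s=m+\tau\varepsilon .
\]
So the kernel sees the graph only through $s$. Under the two conventions for $\ov h_u$, the label is
\begin{equation}\label{eq:labels}
y=\frac{Nm}{\sqrt{1+m^2}}\qquad\text{or}\qquad y=\frac{Nm}{\nu\sqrt{1+s^2}} .
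\end{equation}

\textbf{The hypotheses hold.} Condition~\eqref{eq:B0} is immediate. Each row of $S$ sums to zero with probability at most $1/2$. Hence $S_i\one\ne0$ for all $i$ with probability at least $1-n2^{-b}=1-o(1)$. Assume this event.

The matrices $\Gamma^{(1)}$ and $\Gamma^{(2)}$ have rank at most $4$, so (a) holds with $\gamma=2$. For (b), note that $C_i=c_iI$ for a scalar $c_i>0$, that $A_iC_i\one=c_iN\one$, and that all entries of $H_i^\top H_j$ lie in $[1,10]$. The left side of (b) is thus at most $10c_ic_jN^4$, and the inner product on the right is at least $c_ic_jN^4$. Since $\sqrt b/\log^3N\to\infty$, condition (b) holds for large $n$, whatever its implied constant.

Almost surely the unit vectors $x_i=(1,s_i)/\sqrt{1+s_i^2}$ are pairwise nonparallel. We have $\wt K=N^2\sum_tq_tP_t$, where $P_t=(\ip{x_i}{x_j}^t)_{i,j}$ is positive semidefinite and tends to $I$ as $t\to\infty$. As $q_t>0$ for even $t$, the matrix $\wt K$ is invertible.

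\textbf{Two graphs with the same sketch.} Fix the training data and the test sketch, and suppose $0<\nu\le2$. Each $s\in[1+|\varepsilon|,\,2-|\varepsilon|]$ arises from two pairs $(m,\tau)$, namely $(s-\varepsilon,+1)$ and $(s+\varepsilon,-1)$, each with density $1/2$. The predictor returns the same value on both.

For fixed $s\in[1,2]$, both expressions in~\eqref{eq:labels} have derivative at least $N/12$ in $m\in[1,2]$. So the two labels differ by at least $N|\varepsilon|/6$. By the triangle inequality for $\ell$, the expected loss given $S$ is at least
\begin{equation}\label{eq:low}
\frac{1-2|\varepsilon|}{2}\,\min\{1,\;N|\varepsilon|/6\}.
\end{equation}

\textbf{The size of $\varepsilon$.} By~\eqref{eq:ams}, $\nu$ has mean $1$ and variance at most $2/b$, so $\nu\to1$ in probability. Next, $\nu\varepsilon$ is the average of $b$ independent copies of $Y=\ip\sigma\chi\ip\sigma\one/N$. By~\eqref{eq:ams} again, $Y$ has mean $0$ and variance $1-2/N$. Also $\E Y^4\le105$ by Cauchy--Schwarz, because a normalized sum of independent signs has eighth moment at most that of a standard Gaussian.

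Lyapunov's central limit theorem now shows that $\sqrt b\,\varepsilon$ converges in law to $\mathcal N(0,1)$. Since $b\to\infty$ and $b\le N$, we get $\varepsilon\to0$ and $N|\varepsilon|\to\infty$ in probability. Thus~\eqref{eq:low} tends to $1/2$ in probability. Averaging over $S$ gives $\LD(f)\ge1/2-o(1)$.
\end{proof}

The bound~\eqref{eq:low} is conditional on $S$. It therefore also applies, with probability $1-o(1)$, when all graphs share one sketch.

\begin{remark}[Both main terms of Theorem~\ref{thm:gen} are needed]\label{rem:tight}
The instance above has $\rho^2\le3/2$. Taking $\alpha_1=B$ multiplies the labels by $B$, and the same proof gives $\LD(f)=\Omega(\min\{1,BN/\sqrt b\})$.

For the other term, let every node of a complete graph carry the feature $e_k$, where $k$ is uniform in $[2n]$. Take $p(x)=B\ip{\beta_1}x$ with $\beta_1$ uniform in $\{\pm1/\sqrt{2n}\}^{2n}$, and the same loss. With probability at least $1/2$ the test index $k$ is absent from the training set. Its label is then $\pm BN/\sqrt{2n}$, with a uniform sign independent of the training data. So for every learner, sketched or not, some $\beta_1$ forces expected loss at least $\frac14\min\{1,\sqrt2\,BN/\sqrt n\}$.
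\end{remark}

\end{document}
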